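\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lin}{lin}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Monotone extensions into noncompact target sets:\\
the exact scope of the minimax formula in dual systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimax formula of Voisei decides whether a compact, convex,
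dissipative target set contains a point monotonically related to a
given comparison set. We determine all targets for which the formula
holds for every comparison set. In a separated dual system they are the
weakly closed, convex, dissipative sets on which one suitable
superlevel set of the coupling is relatively weakly compact. They may
be unbounded. More generally, for an arbitrary target we compute the
best uniform bound on the gap between the two sides of the formula. We
also prove that monotone comparison sets already force the same
conditions, provided that the target is weakly closed or the system
consists of a normed space and its dual. No completeness is assumed.
\end{abstract}

\section{Introduction}

Let $(X,Y,c=\langle\cdot,\cdot\rangle)$ be a dual system, that is, a
pair of real vector spaces with a bilinear coupling. Put
$Z:=X\times Y$ and regard $c$ as a quadratic form on $Z$. The points
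monotonically related to $G\subset Z$ form the set
\[
G^{+}:=\{z\in Z\mid \forall g\in G,\ c(z-g)\ge0\}.
\]
Given a \emph{comparison set} $G$ and a \emph{target set} $S$, the
monotone extension problem asks whether $G^{+}\cap S\neq\emptyset$.

For monotone $G$ the classical answers are due to Minty \cite{Mi},
whose target is the antidiagonal of a Hilbert space, and to
Debrunner--Flor \cite{DF} and Browder \cite{Br}, whose targets are
graphs over compact convex sets. Voisei \cite[Theorem 8]{V} allows $G$
to be arbitrary. He shows that, if $S$ is convex, dissipative, and
weakly compact, then
\begin{equation}\label{MM}
\min_{S}(\varphi_G-c)=D(G,S).
\end{equation}
Here $\varphi_G$ is the Fitzpatrick function of $G$, so that the
left-hand side is nonpositive exactly when $G^+\cap S\ne\emptyset$, and
$D(G,S)$ is the dual value recalled in \eqref{D} below.

This paper replaces those sufficient conditions by necessary and
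sufficient ones. There are three results.

First, Theorem \ref{SUF} removes dissipativity and asks for compactness
only on the sets $\{s\in S\mid c(s-s_0)\ge-r\}$. It gives \eqref{MM} up
to an explicit error $\delta(S)$, which vanishes precisely when $S$ is
dissipative. Voisei's formula and Minty's extension theorem are both
special cases.

Second, Theorem \ref{NEC} shows that this is optimal. In a nonzero
separated system, the gap in \eqref{MM} is at most $\rho<\infty$ for
every $G$ if and only if $S$ is convex and weakly closed,
$\delta(S)\le\rho$, and one of the above sets, with $s_0\in S$ and
$r>0$, is relatively weakly compact. Nothing is assumed about the
non-empty set $S$ in advance.

Third, Theorem \ref{MON} shows that these conditions are not an effect
of admitting nonmonotone comparison sets. If $S$ is weakly closed, or
if $X$ is normed and $Y=X^*$, then \eqref{MM} for all \emph{monotone}
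$G$ already implies the conditions with $\rho=0$, and hence implies
\eqref{MM} for all $G$. This is the most delicate part of the paper.

Several earlier ideas are related to ours. The use of compact level
sets in minimax theorems goes back to Moreau \cite{Mo}, and the
dissipative case of Theorem \ref{SUF} follows that pattern. The number
$\delta(S)$ is the lack of convexity of $-c$ on $S$ in the sense of
Aubin--Ekeland \cite{AE}, who used this notion to bound duality gaps.
Simons \cite{Si} deduced weak compactness of a complete bounded convex
set from bilinear minimax equalities. Saint Raymond \cite{SR} and
P\'erez-Aros--Thibault \cite{PT} deduced relative weak compactness of
level sets from attainment under linear perturbations. These converse
theorems assume completeness and do not address the necessity of
convexity or dissipativity; our proofs do not use them. A converse of a
different kind, for linear variational inequalities, is due to
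Ernst--Th\'era \cite{ET}.

Sections 2 and 3 contain the notation and the basic notions. Section 4
proves the existence theorem and Section 5 the two converses.
Applications and examples are given in Section 6.

\section{Preliminaries}

For $z=(x,y)$ and $w=(u,v)$ in $Z$ put
$z\cdot w:=\langle x,v\rangle+\langle u,y\rangle$. Then
$z\cdot z=2c(z)$ and $c(z\pm w)=c(z)\pm z\cdot w+c(w)$. For every
finite convex combination $z=\sum_i\lambda_iz_i$ and every $w\in Z$,
\begin{equation}\label{var}
\sum_i\lambda_i\,c(z_i-w)=c(z-w)+\sum_{i<j}\lambda_i\lambda_j\,c(z_i-z_j).
\end{equation}
A set $A\subset Z$ is \emph{monotone} if $c\ge0$ on $A-A$, and
\emph{dissipative} if $c\le0$ on $A-A$.

We write $\sigma(Z,A)$ for the topology generated by the forms
$z\mapsto z\cdot a$, $a\in A$. Unless another topology is named, the
words closed, compact, and bounded, and the symbol $\cl$, refer to the
weak topology $\sigma(Z,Z)$. The system is \emph{separated} if this
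topology is Hausdorff, and \emph{nonzero} if $c\not\equiv0$. In a
separated system, a convex set has the same closure for $\sigma(Z,Z)$
as for the Mackey topology, which is the topology of uniform
convergence on absolutely convex compact sets.

Let $G,S\subset Z$ be non-empty. We use the following notation.
\begin{itemize}
\item $\varphi_G(z):=\sup_{g\in G}(z\cdot g-c(g))$ is the Fitzpatrick
function \cite{Fi}. Thus $(\varphi_G-c)(z)=\sup_{g\in G}(-c(z-g))$ and
$G^+=[\varphi_G\le c]$.
\item For $g\in\conv G$, $\conv c_G(g)\in[-\infty,+\infty)$ is the
infimum of $\sum_i\lambda_ic(g_i)$ over all convex representations
$g=\sum_i\lambda_ig_i$ with $g_i\in G$.
\item $m_S(w):=\sup_{s\in S}c(s-w)$ for $w\in Z$.
\end{itemize}
The \emph{dual value} is
\begin{equation}\label{D}
D(G,S):=\sup_{g\in\conv G}\ \inf_{s\in S}\
\bigl(s\cdot g-\conv c_G(g)-c(s)\bigr).
\end{equation}
The expression in parentheses is the supremum of
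$-\sum_i\lambda_ic(s-g_i)$ over the convex representations of $g$.
Hence $D(G,S)$ does not change when $G$ and $S$ are translated by the
same vector. Also, for all convex weights $\lambda_i$ and all
$g_i\in G$,
\begin{equation}\label{weak}
\inf_{s\in S}\Bigl(-\sum_i\lambda_i\,c(s-g_i)\Bigr)\le D(G,S)\le\inf_S(\varphi_G-c).
\end{equation}
Formula \eqref{MM} means that $(\varphi_G-c)(s)=D(G,S)$ for some
$s\in S$; the value $+\infty$ is allowed.

We shall use the Fan--Glicksberg--Hoffman theorem \cite{FGH}: if
$f_1,\dots,f_n$ are real convex functions on a convex set and the
system $f_1<0,\dots,f_n<0$ has no solution, then some convex
combination of the $f_i$ is nonnegative on that set.

\section{Analysis of Voisei's minimax theorem}

The result to be improved reads as follows.

\begin{theorem}[{Voisei \cite[Theorem 8]{V}}]\label{VT}
Let $(X,Y,c)$ be a dual system and let $G,S\subset Z$ be non-empty.
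If $S$ is convex, dissipative, and $\sigma(Z,G\cup S)$-compact, then
\eqref{MM} holds, and
\begin{equation}\label{crit}
G^+\cap S\neq\emptyset\ \Leftrightarrow\
\forall g\in\conv G,\ \exists s\in S,\ \conv c_G(g)+c(s)-s\cdot g\ge0.
\end{equation}
\end{theorem}

Note that \eqref{MM} always implies \eqref{crit}. Indeed, a point of
$G^+\cap S$ serves for every $g$, and the right-hand side of
\eqref{crit} gives $D(G,S)\le0$.

Theorem \ref{VT} does not cover the antidiagonal of a Hilbert space.
On that target $-c$ is a squared norm, so the coupling itself confines
the search to a bounded set. This suggests asking for compactness only
where $c$ is bounded below. Identity \eqref{var} suggests how to
measure the failure of dissipativity.

\begin{definition}\label{adm}
Let $S\subset Z$ be non-empty. The \emph{defect} of $S$ is
\[
\delta(S):=\sup\sum_{i<j}\lambda_i\lambda_j\,c(s_i-s_j)\in[0,+\infty],
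\]
where the supremum is over finite families $s_i\in S$ with convex
weights $\lambda_i$. The \emph{truncations} of $S$ are the sets
\[
S(s_0,r):=\{s\in S\mid c(s-s_0)\ge-r\},\qquad s_0\in S,\ r>0.
\]
If $0\in S$ we write $S_r:=S(0,r)$. In a separated system, $S$ is
\emph{admissible} if it is closed and convex and at least one of its
truncations is relatively compact.
\end{definition}

Clearly
\begin{equation}\label{four}
\tfrac14\sup_{S-S}c\le\delta(S)\le\tfrac12\sup_{S-S}c.
\end{equation}
In particular, $\delta(S)=0$ if and only if $S$ is dissipative.

\begin{lemma}\label{TR}
Let $(X,Y,c)$ be separated and let $C\subset Z$ be convex, with
$0\in C$ and $\delta(C)<\infty$. If $C_\varepsilon$ is relatively
compact for some $\varepsilon>0$, then every $C_r$ is relatively
compact and $\cl C=\bigcup_{r>0}\cl C_r$.
\end{lemma}

\begin{proof}
For $r\ge\varepsilon$, convexity gives
$C_r\subset\sqrt{r/\varepsilon}\,C_\varepsilon$. This proves the first
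assertion. By \eqref{var}, $\conv C_1\subset C_{1+\delta(C)}$, so
$K:=\cl\conv C_1$ is compact. Hence $q(z):=\sup_{w\in K-K}z\cdot w$ is
a Mackey continuous seminorm.

If $z\in C$ and $c(z)=-t^2$ with $t\ge1$, then $0,z/t\in K$, and so
$q(z)\ge-z\cdot z/t=2t$. Thus every subset of $C$ on which $q$ is
bounded lies in some $C_r$. Each point of $\cl C$ is the Mackey limit
of a net in $C$, and $q$ is bounded on a tail of that net.
\end{proof}

Upper bounds for the dual value will come from the following notion.

\begin{definition}
A \emph{test function} for $S$ is a function $L=c-\xi+\gamma$, with
$\xi:Z\to\R$ linear and $\gamma\in\R$, such that $L\le m_S$ on $Z$.
No continuity of $\xi$ is required.
\end{definition}

The functions $c(s-\cdot)$, $s\in S$, are test functions. Convex
combinations and real-valued pointwise limits of test functions are
again test functions.

\begin{lemma}\label{TF}
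If $L$ is a test function for $S$, $\tau\in\R$, and $L\ge\tau$ on a
non-empty set $G$, then $D(G,S)\le-\tau$.
\end{lemma}

\begin{proof}
Write $L=c-\xi+\gamma$ and let $g\in\conv G$. Since
$c\ge\xi-\gamma+\tau$ on $G$, we have
$\conv c_G(g)\ge\xi(g)-\gamma+\tau$. On the other hand,
$\inf_{s\in S}(s\cdot g-c(s))=c(g)-m_S(g)\le\xi(g)-\gamma$.
\end{proof}

\section{An extension of Voisei's theorem}

In this section the dual system need not be separated.

\begin{theorem}\label{SUF}
Let $(X,Y,c)$ be a dual system, let $G\subset Z$ be non-empty, and let
$S\subset Z$ be convex with $\delta(S)<\infty$. Assume that, for some
$s_0\in S$, each $S(s_0,r)$ is contained in a
$\sigma(Z,G\cup S)$-compact subset of $S$.

Then $D(G,S)>-\infty$, and there is $\bar s\in S$ such that
\[
D(G,S)\le(\varphi_G-c)(\bar s)\le D(G,S)+\delta(S).
\]
If, in addition, $S$ is dissipative, then \eqref{MM} and \eqref{crit}
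hold.
\end{theorem}

Without dissipativity, $-c$ may be neither convex nor lower
semicontinuous on $S$. The next lemma shows that the two failures
together cost no more than $\delta(S)$.

\begin{lemma}\label{LSC}
Let $S$ be non-empty and convex, with $\delta:=\delta(S)<\infty$. For
$s\in S$ let $k(s)$ be the infimum of $-\sum_i\lambda_ic(s_i)$ over the
convex representations $s=\sum_i\lambda_is_i$ in $S$. Then $k$ is
convex and $-c-\delta\le k\le-c$ on $S$. If a net $(s_i)\subset S$
converges to $\bar s\in S$ for $\sigma(Z,S)$, then
\[
\liminf_i k(s_i)\ge-c(\bar s)-\delta.
\]
\end{lemma}

\begin{proof}
Convexity is immediate, and the two bounds follow from \eqref{var}.
The function $\tilde k(s):=k(s)+s\cdot\bar s-c(\bar s)$ is convex and
satisfies $\tilde k(s)\ge-c(s-\bar s)-\delta$. Since
$\tilde k(s_i)-k(s_i)\to c(\bar s)$, it suffices to show that
$a\ge-\delta$ for every real $a>\liminf_i\tilde k(s_i)$.

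Put $d_i:=s_i-\bar s$. For each fixed $j$ we have
$\lim_id_i\cdot d_j=0$. Given $n\ge1$, we can therefore choose
$i_1,\dots,i_n$ successively so that $\tilde k(s_{i_p})\le a$ for all
$p$ and $d_{i_p}\cdot d_{i_q}\le1/n$ for $p<q$. Let $s$ be the mean of
$s_{i_1},\dots,s_{i_n}$. By \eqref{four},
\[
c(s-\bar s)=\frac1{n^2}\Bigl(\sum_pc(d_{i_p})+\sum_{p<q}d_{i_p}\cdot d_{i_q}\Bigr)
\le\frac{4\delta+1}{n}.
\]
Hence $a\ge\tilde k(s)\ge-\delta-(4\delta+1)/n$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{SUF}]
Translating $G$ and $S$ by $-s_0$ can only weaken
$\sigma(Z,G\cup S)$, so we may assume $s_0=0$. Write
$\delta:=\delta(S)$ and $D:=D(G,S)$. Fix $g_0\in G$ and put
$A:=\sup_{s\in S_1}|s\cdot g_0|<\infty$.

For $s\in S$ let $t:=\max\{1,-c(s)\}^{1/2}$. Then $s/t\in S_1$, and
$-c(s)\ge t^2-1-4\delta$ by \eqref{four}. Therefore
\begin{equation}\label{coer}
-c(s-g_0)\ge t^2-At-1-4\delta-c(g_0).
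\end{equation}
Together with \eqref{weak}, this gives $D>-\infty$. If $D=+\infty$,
any $\bar s\in S$ will do, again by \eqref{weak}. Assume that
$D\in\R$.

With $k$ as in Lemma \ref{LSC}, the functions
$f_g(s):=k(s)+s\cdot g-c(g)$ are convex on $S$, and
\[
-c(s-g)-\delta\le f_g(s)\le-c(s-g).
\]
Let $F\subset G$ be finite with $g_0\in F$, and let
$0<\varepsilon\le1$. There is $s_{F,\varepsilon}\in S$ with
$f_g(s_{F,\varepsilon})<D+\varepsilon$ for all $g\in F$. Otherwise the
Fan--Glicksberg--Hoffman theorem would give convex weights with
$-\sum_{g\in F}\lambda_gc(s-g)\ge D+\varepsilon$ on $S$, contrary to
\eqref{weak}.

Direct the pairs $(F,\varepsilon)$ by increasing $F$ and decreasing
$\varepsilon$. Since $-c(s_{F,\varepsilon}-g_0)\le D+1+\delta$,
estimate \eqref{coer} places the whole net in one truncation $S_r$. A
subnet therefore converges for $\sigma(Z,G\cup S)$ to some
$\bar s\in S$. Along this subnet, Lemma \ref{LSC} gives
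\[
-c(\bar s-g)-\delta\le\liminf f_g(s_{F,\varepsilon})\le D\qquad(g\in G).
\]
Thus $(\varphi_G-c)(\bar s)\le D+\delta$. The other inequality is
\eqref{weak}.
\end{proof}

The next consequence extends \cite[Theorem 11]{V}.

\begin{corollary}\label{EXT}
Under the assumptions of Theorem \ref{SUF}, suppose that $G$ is
monotone and that, for every $g\in\conv G$, some $s\in S$ satisfies
$c(s-g)\ge0$. This holds if $\Pr_XG\subset\Pr_XS$, where
$\Pr_X(x,y):=x$. Then there is $\bar s\in S$ such that
$c(\bar s-g)\ge-\delta(S)$ for all $g\in G$.
\end{corollary}

\begin{proof}
By \eqref{var}, $\conv c_G\ge c$ on $\conv G$. Hence $D(G,S)\le0$, and
Theorem \ref{SUF} applies. If $\Pr_XG\subset\Pr_XS$, convexity of $S$
lets us take $s$ with the same first component as $g$.
\end{proof}

\section{Necessary and sufficient conditions in dual systems}

We now fix the target and let the comparison set vary. The conditions
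below are necessary for validity over a whole class of comparison
sets. For an individual $G$ other hypotheses may suffice; see
\cite[Theorem 18]{V}.

\subsection{Arbitrary comparison sets}

\begin{theorem}\label{NEC}
Let $(X,Y,c)$ be a nonzero separated dual system, let $S\subset Z$ be
non-empty, and let $0\le\rho<\infty$. The following are equivalent.

\medskip
\emph{(i)} For every non-empty $G\subset Z$ there is $s\in S$ with
$(\varphi_G-c)(s)\le D(G,S)+\rho$.

\medskip
\emph{(ii)} For every non-empty $G\subset Z$,
$\inf_S(\varphi_G-c)\le D(G,S)+\rho$.

\medskip
\emph{(iii)} $G^+\cap S\ne\emptyset$ for every non-empty $G\subset Z$
with $D(G,S)<-\rho$.

\medskip
\emph{(iv)} $S$ is admissible and $\delta(S)\le\rho$.

\medskip
In particular, \eqref{MM} holds for all non-empty $G$ if and only if
\eqref{crit} does, and this happens if and only if $S$ is admissible
and dissipative.
\end{theorem}

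\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are clear, and
(iv)$\Rightarrow$(i) follows from Lemma \ref{TR} and Theorem
\ref{SUF}. The last assertion will follow because \eqref{MM} implies
\eqref{crit}, and \eqref{crit} for all $G$ implies (iii) with
$\rho=0$.

Assume (iii). We first show that
\begin{equation}\label{rig}
\text{every test function equals } c(s-\cdot)+a
\text{ for some } s\in S \text{ and } a\le\rho.
\end{equation}
The argument is an elementary instance of the S-lemma (see
\cite{PoT}). Let $L$ be a test function and let $\tau>\rho$. The set
$G:=[L\ge\tau]$ is non-empty, since $c$ takes a positive value. By
Lemma \ref{TF} and (iii) there is $s\in G^+\cap S$. Write
$L(s+z)=c(z)-\eta(z)+a$ with $\eta$ linear. Then
\begin{equation}\label{imp}
c(z)-\eta(z)+a\ge\tau\ \Rightarrow\ c(z)\ge0 .
\end{equation}
Suppose that $\eta\neq0$. Then $\eta(e)=-1$ for some $e$ in
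$X\times\{0\}$ or in $\{0\}\times Y$. By separation, the other of these
two subspaces contains $f$ with $e\cdot f=1$. The point $z=te-f/t$ has
$c(z)=-1$ and violates \eqref{imp} for large $t$. Thus $\eta=0$, that
is, $L=c(s-\cdot)+a$. Choosing $z$ with $c(z)=\tau-a$ in \eqref{imp}
gives $a\le\tau$. Since $L$ determines $s$ and $a$, we may let
$\tau\downarrow\rho$. This proves \eqref{rig}.

Apply \eqref{rig} to $L=\sum_i\lambda_ic(s_i-\cdot)$, where
$s_i\in S$ and the $\lambda_i$ are convex weights. By \eqref{var} and
separation, $S$ is convex and $\delta(S)\le\rho$. After a translation
we may assume $0\in S$.

Next we show that every $S_r$ is bounded. If not, there are $w\in Z$
and $s_n\in S_r$ with $w\cdot s_n\to-\infty$. Put
$G:=\{w+s_n\mid n\ge1\}$. For each $s\in S$, \eqref{four} gives
\[
c(s-w-s_n)\le4\rho-w\cdot s+w\cdot s_n+c(w)\to-\infty .
\]
So $G^+\cap S=\emptyset$. On the other hand,
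$c(g)\ge w\cdot g-c(w)-r$ for $g\in G$, so $\conv c_G$ is finite on
$\conv G$. Every $g\in\conv G$ has the form $w+z$ with $z\in S$, and
\[
c(s_n-z)=2c(s_n)+2c(z)-4c\bigl(\tfrac12(s_n+z)\bigr)\ge-2r+2c(z)-16\rho .
\]
Hence $c(s_n-g)=c(s_n-z)-w\cdot s_n+w\cdot z+c(w)\to+\infty$. It
follows that $D(G,S)=-\infty$, contrary to (iii).

Thus $S_r$ is bounded, and $-r\le c\le4\rho$ on it. Along any
ultrafilter on $S_r$, the functions $c(s-\cdot)$ therefore converge
pointwise to a test function. Comparing linear parts in \eqref{rig}, we
see that the ultrafilter converges to a point of $S$. So $\cl S_r$ is a
compact subset of $S$ for every $r$. By Lemma \ref{TR}, $S$ is closed.
\end{proof}

\begin{remark}
Theorem \ref{NEC} determines the best uniform bound on the gap for
every non-empty target. It is $\delta(S)$ if $S$ is admissible and
$+\infty$ otherwise.

In a nonzero system that is not separated, the theorem holds with $S$
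replaced in (iv) by its image in the separated quotient $Z/Z^\perp$
(see \cite[Section 4]{V}). For necessity, use comparison sets with
$G=G+Z^\perp$. For sufficiency, use Theorem \ref{SUF} and the fact that
a subset of $Z$ is compact exactly when its image is.
\end{remark}

\subsection{Monotone comparison sets}

The sets $[L\ge\tau]$ used above are far from monotone. The next
theorem shows that a restriction to monotone comparison sets
nevertheless produces no new closed targets.

\begin{theorem}\label{MON}
Let $(X,Y,c)$ be a nonzero separated dual system and let $S\subset Z$
be non-empty. If \eqref{MM} holds for every non-empty monotone $G$,
then $\cl S$ is admissible and dissipative. If, moreover, $X$ is a
normed space and $Y=X^*$, then $S$ is closed.

Consequently, if $S$ is closed, or if $X$ is normed and $Y=X^*$, the
following are equivalent.

\medskip
\emph{(i)} Formula \eqref{MM} holds for every non-empty monotone
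$G\subset Z$.

\medskip
\emph{(ii)} Formula \eqref{MM} holds for every non-empty $G\subset Z$.

\medskip
\emph{(iii)} $S$ is admissible and dissipative.
\end{theorem}

We prepare the proof with five facts. Until the end of this subsection
we assume (i) and put $C:=\conv S$. By Lemma \ref{TF}, for every test
function $L$, every $\tau\in\R$, and every non-empty monotone $G$,
\begin{equation}\label{H}
L\ge\tau\text{ on }G\quad\Rightarrow\quad
\exists s\in S,\ \forall g\in G,\ c(s-g)\ge\tau .
\end{equation}

\begin{fact}\label{F1}
The function $m_S$ is finite and $S$ is dissipative.
\end{fact}

\begin{proof}
For $G=\{w\}$, \eqref{MM} says that the supremum defining $m_S(w)$ is
attained.

Let $s_1,s_2\in S$ have midpoint $z$, and put $\tau:=c(s_1-s_2)/4$. By
\eqref{var}, $c(z-\cdot)+\tau$ is a test function. It equals $\tau$ on
the monotone set $G:=z+(X\times\{0\})$. Take $s$ from \eqref{H}, and
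take $g\in G$ with the same first component as $s$. Then
$\tau\le c(s-g)=0$.
\end{proof}

\begin{fact}\label{F2}
For every $z\in C$, $c(z-\cdot)$ is a test function for $S$. The set
$C$ is dissipative.
\end{fact}

\begin{proof}
For the first assertion, translate so that $z=0$. By \eqref{var},
$c-M$ is a test function for some $M\in\R$. Put
\[
\beta(w):=\inf_{s\in S}(w\cdot s-c(s))=c(w)-m_S(w)\in\R .
\]
We must show that $\beta\le0$. We claim that for each $w\in Z$ there
are points $s_\varepsilon\in S$, $\varepsilon>0$, with
\begin{equation}\label{cl}
w\cdot s_\varepsilon-c(s_\varepsilon)\le M,\qquad
\lim_{\varepsilon\downarrow0}c(s_\varepsilon)=0 .
\end{equation}
Applying \eqref{cl} to $Tw$, with $T>0$, gives $\beta(w)\le M/T$. So
the claim suffices.

Write $w=(u_0,v_0)$. Choose $v\ne0$ with $v_0\in\R v$, and $u$ with
$\langle u,v\rangle=1$. Put
\[
e:=(u,\varepsilon v),\qquad N:=\{(x,0)\mid\langle x,v\rangle=0\}.
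\]
Since $c(e)=\varepsilon>0$, for large $R$ the equation $c(w+te)=R$ has
roots $t_-\le-1/\varepsilon$ and $t_+\ge1/\varepsilon$. Let
\[
G:=\{w+t_-e,\ w+t_+e\}+N .
\]
This set is monotone, because $c(te+n)=\varepsilon t^2$ for $n\in N$.
Also $c=R$ on $G$. By \eqref{H} with $\tau=R-M$, there is
$s=s_\varepsilon=(x,y)\in S$ such that $s\cdot g-c(s)\le M$ for all
$g\in G$.

In particular, $s\cdot n=0$ for all $n\in N$, so $y=\theta v$ for some
$\theta\in\R$. With $\alpha:=\langle x,v\rangle$ we have
$c(s)=\theta\alpha$ and $e\cdot s=\theta+\varepsilon\alpha$. The choice
of $t_\pm$ gives
\[
w\cdot s-c(s)+\varepsilon^{-1}|\theta+\varepsilon\alpha|\le M .
\]
This contains the inequality in \eqref{cl}. It also gives
\[
\pm\alpha\ge\beta\bigl(w\pm(0,v)\bigr)-M,\qquad
|\theta+\varepsilon\alpha|\le\varepsilon\,(M-\beta(w)).
\]
As $\varepsilon\downarrow0$, $\alpha$ stays bounded and
$\theta\to0$. Hence $c(s_\varepsilon)\to0$, and \eqref{cl} is proved.

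Finally, for $z\in C$ and $s\in S$ we have $c(z-s)\le m_S(s)=0$. So
$m_S\le0$ on $C$. Therefore $c(z-z')\le m_S(z')\le0$ for $z,z'\in C$.
\end{proof}

Translate now so that $0\in S$. By Fact \ref{F2}, $-c$ is positive
semidefinite on $V:=\lin C=\R_+(C-C)$. Hence there are a Hilbert space
$(H,(\cdot|\cdot))$ and a linear map $j:V\to H$ with
\[
c(z)=-\|jz\|^2,\qquad z\cdot z'=-2(jz|jz')\qquad(z,z'\in V).
\]
Each $C_r$ is convex. It is also bounded, since Fact \ref{F2} gives
$z\cdot w\ge-r+c(w)-m_S(w)$ for $z\in C_r$ and $w\in Z$.

Use the pairing to embed $Z$ in its algebraic dual $Z^\#$, and give
$Z^\#$ the topology of pointwise convergence. Let $\Gamma_r$ be the
closure of $\{(z,jz)\mid z\in C_r\}$ in $Z^\#\times H$. By convexity,
this closure is the same for the norm topology and the weak topology of
$H$. For the latter, $\Gamma_r$ is compact.

Fix $r>0$ and $(\xi,h)\in\Gamma_r$. Choose a net $(z_i)\subset C_r$
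with $z_i\to\xi$ and $\|jz_i-h\|\to0$. By Fact \ref{F2},
\[
L:=\lim_i c(z_i-\cdot)=c-\xi-\|h\|^2
\]
is a test function. Our aim is to show that $\xi\in\cl S$. We first
realize $h$ by a point of $S$, while controlling one linear form.

\begin{fact}\label{F3}
For each $v\in Y$ there is $s=(x,y)\in S$ with $js=h$ and
$\langle x,v\rangle\le\xi(0,v)$.
\end{fact}

\begin{proof}
It suffices to treat $v\ne0$. Choose $u$ with $\langle u,v\rangle=1$,
and put $e_1:=(u,0)$ and $e_2:=(0,v)$. For $n\ge1$ let $a_n:=4^{-n}$
and $b_n:=2^{-n}$. Let $U_n$ be the set of $z\in C_r$ for which the
three numbers
\[
\|jz-h\|,\qquad|z\cdot e_1-\xi(e_1)|,\qquad|z\cdot e_2-\xi(e_2)|
\]
are at most $a_n/16$. These sets decrease, and each contains a tail of
$(z_i)$. Choose $p_n\in U_n$ and put $g_n:=p_n+a_ne_1+b_ne_2$.

If $z\in U_n$ and $a_n/2\le a\le b$, then
\[
c(p_n-z+ae_1+be_2)\ge ab-\frac a4(a+b)-\frac{a^2}{16}>0 .
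\]
Taking $(z,a,b)=(p_m,a_n-a_m,b_n-b_m)$ with $m>n$ shows that
$G:=\{g_n\mid n\ge1\}$ is monotone. Taking $(z,a,b)=(z_i,a_n,b_n)$ and
passing to the limit shows that $L(g_n)\ge0$. By \eqref{H}, some
$s\in S$ satisfies $c(g_n-s)\ge0$ for all $n$, that is,
\[
\|jp_n-js\|^2\le a_nb_n+(p_n-s)\cdot(a_ne_1+b_ne_2).
\]
The right-hand side tends to $0$, so $js=h$. It is also nonnegative.
Dividing it by $b_n$ and letting $n\to\infty$ gives
$\xi(e_2)-s\cdot e_2\ge0$.
\end{proof}

\begin{fact}\label{F4}
The functional $\xi$ belongs to $Z$.
\end{fact}

\begin{proof}
The set $F:=\{\xi'\in Z^\#\mid(\xi',h)\in\Gamma_r\}$ is compact. It
contains $\xi$ and, since $\|h\|^2\le r$, every $s\in S$ with $js=h$.
For $v\in Y$ put
\[
\ell(v):=\xi(0,v),\qquad \pi(v):=\max_{\xi'\in F}\xi'(0,v),\qquad
\nu(v):=\pi(v)+\pi(-v).
\]
Then $\nu$ is a seminorm. Fact \ref{F3} holds for every point of
$\Gamma_r$. Apply it to $-v$ and $(\xi',h)$, where $\xi'$ attains
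$\pi(v)$. We obtain $s_v=(x_v,y_v)\in S\cap F$ with $js_v=h$ and
$\langle x_v,v\rangle=\pi(v)$. Since
$\langle x_{v'},v\rangle\le\pi(v)$ for all $v,v'$, we have
$\langle x_v-x_{v'},v-v'\rangle\ge0$.

We show that $\ell=\langle x,\cdot\rangle$ for some $x\in X$. If
$\nu\equiv0$, all members of $F$ agree on $\{0\}\times Y$, and $x=x_0$
works. Assume that $\nu\not\equiv0$, and put
\[
g_v:=2s_v-s_{-v}+(0,v),\qquad \kappa(v):=2\pi(v)+\pi(-v)-\ell(v)\ge\nu(v).
\]
Because $j(2s_v-s_{-v})=h$ for every $v$, we have
\begin{align*}
c(g_v-g_{v'})&=2\langle x_v-x_{v'},v-v'\rangle
+\langle x_{-v}-x_{-v'},v'-v\rangle\ge0,\\
c(g_v-z)&=\kappa(v)+\ell(v)-z\cdot(0,v)-\|h-jz\|^2\qquad(z\in V).
\end{align*}
Taking $z=z_i$ in the second line and passing to the limit gives
$L(g_v)=\kappa(v)$.

The function $\kappa$ is positively homogeneous. Hence
$G:=\{g_v\mid\kappa(v)=1\}$ is non-empty. It is monotone, and $L=1$ on
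it. By \eqref{H}, some $s=(x,y)\in S$ satisfies $c(g_v-s)\ge1$ whenever
$\kappa(v)=1$. The second line above and homogeneity now give
$\langle x,v\rangle\le\ell(v)$ whenever $\kappa(v)>0$. If $\nu(v)>0$,
this applies to both $v$ and $-v$. So the linear forms $\ell$ and
$\langle x,\cdot\rangle$ agree outside the proper subspace $[\nu=0]$,
and hence everywhere.

Exchanging the roles of $X$ and $Y$ gives $y'\in Y$ with
$\xi(u,0)=\langle u,y'\rangle$ for all $u\in X$. Thus
$\xi=(x,y')\in Z$.
\end{proof}

Write $\bar z$ for $\xi$ regarded as a point of $Z$. Passing to the
limit gives $\bar z\cdot z=-2(h|jz)$ for $z\in V$, and then
$2c(\bar z)=\lim_i\bar z\cdot z_i=-2\|h\|^2$. Therefore
\begin{equation}\label{lim}
L=c(\bar z-\cdot),\qquad c(\bar z-z)=-\|h-jz\|^2\quad(z\in V).
\end{equation}

\begin{fact}\label{F5}
We have $\bar z\in\cl S$. If $X$ is normed and $Y=X^*$, then
$\bar z\in S$.
\end{fact}

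\begin{proof}
Let $E$ be a non-empty monotone set with $\R E=E$. Then $0\in E$ and
$L\ge0$ on $\bar z+E$. By \eqref{H}, some $s\in S$ satisfies
\[
c(s-\bar z)-t\,(s-\bar z)\cdot e+t^2c(e)\ge0\qquad(t\in\R,\ e\in E).
\]
Take $t=0$ and use \eqref{lim}; then take small $t$ of both signs. We
obtain
\begin{equation}\label{orth}
js=h,\qquad c(s-\bar z)=0,\qquad (s-\bar z)\cdot e=0\quad(e\in E).
\end{equation}

Let $I:=\lin\{s'-\bar z\mid s'\in S,\ js'=h\}$. The form $c$ vanishes
on these generators and on their differences. Hence the pairing
vanishes on $I\times I$.

Let $w_1,\dots,w_n\in Z$. Number them so that the restrictions of
$w_1,\dots,w_p$ to $I$ form a basis of the span of all $n$
restrictions. Choose $d_1,\dots,d_p\in I$ biorthogonal to
$w_1,\dots,w_p$. For large $T$ and all real $\alpha_1,\dots,\alpha_p$,
\[
c\Bigl(\sum_{k\le p}\alpha_k(w_k+Td_k)\Bigr)
=c\Bigl(\sum_{k\le p}\alpha_kw_k\Bigr)+T\sum_{k\le p}\alpha_k^2\ge0 .
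\]
So $E:=\lin\{w_k+Td_k\mid k\le p\}$ is monotone; it is $\{0\}$ if
$p=0$. The point $s$ in \eqref{orth} satisfies $s-\bar z\in I$.
Therefore $(s-\bar z)\cdot w_k=0$ for $k\le p$, and hence for all
$k\le n$. This proves that $\bar z\in\cl S$.

If $X$ is normed and $Y=X^*$, take for $E$ the graph of the duality
mapping,
\[
E:=\{(u,u^*)\mid\langle u,u^*\rangle=\|u\|^2=\|u^*\|^2\}.
\]
It is monotone, $\R E=E$, and $\Pr_XE=X$. Write $s-\bar z=(x,y)$ in
\eqref{orth}. Then $\langle x,y\rangle=0$, and
$\langle x,u^*\rangle+\langle u,y\rangle=0$ for all $(u,u^*)\in E$. The
choice $u=x$ gives $x=0$. It follows that $y=0$, so $\bar z=s\in S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MON}]
Assume (i). The closure of $C_r$ in $Z^\#$ is the first projection of
the compact set $\Gamma_r$. By Facts \ref{F4} and \ref{F5}, $\cl C_r$
is thus a compact subset of $\cl S$, and of $S$ in the normed case.
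Lemma \ref{TR} gives
\[
\cl S=\cl C=\bigcup_{r>0}\cl C_r .
\]
So $\cl S$ is convex, and it equals $S$ in the normed case.

Let $\bar z,\bar z'\in\cl S$, with associated vectors $h,h'$ and nets
$(z_i),(z'_i)$ as above. Then
$\bar z\cdot\bar z'=\lim_i\bar z\cdot z'_i=-2(h|h')$, and so
$c(\bar z-\bar z')=-\|h-h'\|^2\le0$. If $c(\bar z)\ge-1$, then
$\|h\|\le1$, so that $z_i\in C_2$ eventually. Hence
$(\cl S)_1\subset\cl C_2$. We have shown that $\cl S$ is dissipative
and admissible.

This gives (i)$\Rightarrow$(iii) in the two stated cases. Theorem
\ref{NEC} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is
trivial.
\end{proof}

\section{Applications and examples}

In finite dimensions the characterization is purely geometric.

\begin{corollary}\label{FD}
Let $X=Y=\R^d$, $d\ge1$, with the Euclidean coupling. A non-empty set
$S\subset Z$ satisfies \eqref{MM} for all non-empty $G$, or
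equivalently for all non-empty monotone $G$, if and only if it is
closed, convex, and dissipative, and contains no half-line whose
direction $e$ satisfies $c(e)=0$.
\end{corollary}

\begin{proof}
Let $S$ be closed, convex, and dissipative, with $0\in S$. The closed
convex set $S_1$ is unbounded exactly when it contains $\R_+e$ for some
$e\neq0$. This means that $e$ is a recession direction of $S$ with
$c(e)=0$. Apply Theorem \ref{MON}.
\end{proof}

The next corollary concerns graphs of affine maps.

\begin{corollary}\label{AFF}
Let $X\ne\{0\}$ be a reflexive Banach space, let $Y=X^*$, let
$K\subset X$ be closed and convex, and let $x_0\in K$. Let
$\omega\in X^*$, and let $A:X\to X^*$ be bounded, linear, and monotone.
Put
\[
S:=\{(x,\omega-Ax)\mid x\in K\}.
\]
Then \eqref{MM} holds for all non-empty $G$, or equivalently for all
non-empty monotone $G$, if and only if the set
\[
\{x\in K\mid\langle x-x_0,A(x-x_0)\rangle\le1\}
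\]
is bounded. In that case, for every non-empty monotone
$G\subset K\times X^*$ there is $x\in K$ with
\[
\langle x-u,\omega-Ax-v\rangle\ge0\qquad((u,v)\in G).
\]
\end{corollary}

\begin{proof}
The map $x\mapsto(x,\omega-Ax)$ is a weak homeomorphism of $X$ onto a
closed dissipative affine subspace of $Z$. It carries the displayed
subset of $K$ onto a truncation of $S$. By Theorem \ref{MON} and
reflexivity, boundedness is sufficient. It is also necessary: the proof
of Theorem \ref{NEC}, in which the base point $0\in S$ was arbitrary,
shows that every truncation is relatively compact. The last assertion
is Corollary \ref{EXT}.
\end{proof}

For $A=0$ we obtain the weakly compact targets $K\times\{\omega\}$ of
\cite[Theorem 13]{V}. For a Hilbert space $X$, with $K=X$ and $A$ the
identity, we obtain Minty's extension theorem. The corollary also
covers targets that are of neither kind, such as the one given by a
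nontrivial orthogonal projection $A$ and $K=\{x\mid\|x-Ax\|\le1\}$.

The examples below show that the statements cannot be relaxed in some
natural ways.

\begin{example}
Let $X=K=\ell^2$, $\omega=0$, and $Ax=(x_n/n)_{n\ge1}$. Then $S$ is a
closed subspace on which $c$ is negative definite. By Corollary
\ref{AFF}, \eqref{MM} fails for some monotone $G$. Thus $r=0$ cannot be
allowed in Definition \ref{adm}, and Corollary \ref{FD} does not extend
to infinite dimensions.
\end{example}

\begin{example}
Let $X=Y=\ell^2$ and $S=\{(x,x)\mid\|x\|\le1\}$. This set is compact
and convex, $\delta(S)=1$, and $-c$ is neither convex nor lower
semicontinuous on it. For the maximal monotone set $G=X\times\{0\}$,
\[
\min_S(\varphi_G-c)=0,\qquad
D(G,S)=\sup_{u\in X}\inf_{\|x\|\le1}\bigl(\langle u,x\rangle-\|x\|^2\bigr)=-1 .
\]
So the error in Theorem \ref{SUF} can be attained even by a maximal
monotone comparison set.
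\end{example}

\begin{example}
Let $X=Y=\R$ and $S=\{(x,-x^3)\mid x\in\R\}$. This set is closed and
dissipative, but not convex. By Minty's theorem, a maximal monotone
$G\subset\R^2$ is a curve $(x(t),y(t))$, $t\in\R$, with $x,y$
continuous and nondecreasing and $x(t)+y(t)=t$. The function
$y(t)+x(t)^3$ has a zero, so $G$ meets $S$ at some point $z$.

Maximality gives $\varphi_G\ge c$, so $\min_S(\varphi_G-c)=0$. By
\eqref{weak}, $D(G,S)\ge\inf_{s\in S}(-c(s-z))=0$. Hence \eqref{MM}
holds for every maximal monotone $G$. Moreover, every non-empty
monotone $G$ has a maximal monotone extension. So
$G^+\cap S\ne\emptyset$, and \eqref{crit} holds for every such $G$.

Therefore, in Theorem \ref{MON}(i), ``monotone'' cannot be replaced by
``maximal monotone'', and \eqref{MM} cannot be replaced by
\eqref{crit}.
\end{example}

\begin{remark}
We do not know whether condition (i) of Theorem \ref{MON} forces $S$
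itself to be closed in every nonzero separated dual system. For
arbitrary comparison sets this is part of Theorem \ref{NEC}.
\end{remark}

\end{document}
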